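\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\inte}{int}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{examplecont}{Example 1 Continued}

\title{A Converse CBF Framework for Safety under Arbitrarily Large State Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive Control Barrier Functions (CBFs) give a sufficient condition for a single input system to have a safe subset that can be kept invariant at every level of state uncertainty. We give necessary and sufficient conditions for control-affine systems with any number of inputs and a closed convex input set. Suppose the input vector fields are $C^1$ and dispersive, as happens when the input matrix is constant with full column rank. Then a compact set is interior to such a closed safe subset exactly when one of its neighbourhoods is kept safe by a constant input or by the flow of one unbounded input direction. In the second case a single CBF suffices, independently of the drift and of the uncertainty. A corresponding equivalence holds for all locally Lipschitz systems if safety must also tolerate some positive model error. For complete input fields, we answer the sign case left untreated by recursive CBFs in the negative. These results concern solutions for as long as they exist. For unconstrained inputs, a constant input direction and a drift of linear growth, an integral condition on the safe set also lets us exclude finite escape.
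\end{abstract}

\section{INTRODUCTION}

A safety constraint concerns the true state of a system, whereas the controller that enforces it sees only an estimate. Control Barrier Functions (CBFs) \cite{cbf} reduce safety to an inequality on the input, but the coefficients of this inequality are unknown when the state is. It is therefore important to know which initial conditions can still be protected when the estimate is poor.

One family of methods adds a margin to the CBF inequality \cite{jankovic,issf,rcbf}. For large errors, these methods protect at best an enlargement of the safe set. A second family accounts for all states compatible with the estimate, through Lipschitz bounds \cite{mrcbf}, sign conditions on the control gain \cite{agrawal}, duality \cite{tan}, or a worst-case drift term \cite{rober}. Without sign conditions, the resulting constraint can become infeasible as the error grows. Output feedback backup CBFs \cite{vanwijk} retain feasibility under input bounds, starting from a verified backup controller.

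The closest work is that of Nanayakkara, Ames and Tabuada \cite{recursive}, which to our knowledge gives the strongest available guarantee for one set at \emph{every} level of uncertainty. They consider a single input system for which some iterated derivative $L_g^\gamma h$ of the constraint is bounded away from zero. They construct $\gamma$ barriers whose inequalities are jointly feasible over every compact uncertainty set. Their condition is only sufficient, and it leaves open how much of the safe set must be given up. It does not cover even $\gamma$ with $L_g^\gamma h<0$, and forward completeness of the closed loop is assumed.

In this paper we replace that condition by an equivalence, for any number of inputs. As the uncertainty grows, only two ways of keeping a closed set invariant survive: holding the input constant, and pushing along one fixed input direction. Theorem~\ref{thm:main} turns this into an exact characterization when the input fields are $C^1$ and dispersive. It also gives one function per direction whose superlevel sets are robustly safe and exhaust the open region that the direction can protect. Theorem~\ref{thm:general} removes dispersiveness when safety must tolerate some positive model error, however small. For one complete input field in dimension at least two, Theorem~\ref{thm:causal} shows that no causal controller can protect more for all drifts, even if no invariant set is requested. Corollary~\ref{cor:recursive} settles the remaining sign case for complete $g$, and Theorem~\ref{thm:complete} addresses finite escape for a constant input direction.

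Several tools come from earlier work. Pushing along a direction of sign-definite gain is the mechanism of \cite{agrawal,recursive}. Defining a safe set through a flow is the idea behind backup CBFs \cite{gurriet}, although our main flow is that of an input field, without drift. Our dispersiveness condition is the one under which Duistermaat and H\"ormander solve $L_F\eta=\chi$ globally \cite[Sec.~6.4]{dh}. Converse barrier theorems for perturbed systems without inputs are due to, among others, Ratschan \cite{ratschan} and Maghenem and Ghanbarpour \cite{mg}, and Bernard and Suhr \cite{bs} developed a closely related theory for cone fields. Our contribution is the reduction of control under state uncertainty to a single vector field, and the characterizations that follow from it.

\section{PRELIMINARIES}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm and $D_\delta=\{x:|x|<\delta\}$. Smooth means $C^\infty$, and neighbourhoods are open. A vector field $F$ has local flow $\varphi^F_t$, and $L_F\eta=\nabla\eta\,F$. A class $\mathcal K$ function is continuous, strictly increasing and zero at zero. All proofs are in the Appendix.

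We study the system:
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\quad u\in U, \label{eq:sys}
\end{equation}
where $f$ and $g:\R^n\to\R^{n\times m}$ are locally Lipschitz, and $U\subseteq\R^m$ is non-empty, closed and convex. The unbounded input directions form the set:
\[
U_\infty=\{v:|v|=1,\ U+\lambda v\subseteq U\text{ for all }\lambda\ge0\}.
\]
This is the unit sphere if $U=\R^m$, and it is empty if $U$ is bounded. The safe set $\cS\subseteq\R^n$ is any closed set. Whenever a function $h$ is mentioned, it is $C^1$ and $\cS=\{h\ge0\}$. Invariance refers to solutions on their intervals of existence. We return to finite escape in Section~\ref{sct:complete}.

\subsection{CBF Background}

Let $\eta$ be $C^1$, let $\cC=\{\eta\ge0\}$, and let $\alpha$ be of class $\mathcal K$. The CBF inequality at $x\in\cC$ is:
\begin{equation}
L_f\eta(x)+L_g\eta(x)u+\alpha(\eta(x))\ge0. \label{eq:cbf}
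\end{equation}
Following \cite{recursive}, we call $\cC$ \emph{robustly safe} if, for every compact $B$, some $u\in U$ satisfies \eqref{eq:cbf} at all $x\in B\cap\cC$. For a set defined by several barriers, one input must satisfy all their inequalities.

The setting of \cite{recursive} is $m=1$, $U=\R$ and:
\begin{equation}
sL_g^\gamma h\ge\varepsilon_\gamma>0\quad\text{on }\cS, \label{eq:rec}
\end{equation}
for some integer $\gamma\ge1$ and sign $s\in\{-1,1\}$, where $L_g^kh$ is $C^1$ for $k<\gamma$. For $v\in\{-1,1\}$ and $\varepsilon_1,\dots,\varepsilon_{\gamma-1}>0$, let:
\begin{equation}
\cC^v_\gamma=\{h\ge0\}\cap\bigcap_{k=1}^{\gamma-1}\{L_{gv}^kh\ge\varepsilon_k\}. \label{eq:recset}
\end{equation}
These are the sets of the positive and negative recursive CBFs. The two main theorems of \cite{recursive} can be stated together.

\begin{theorem}[\cite{recursive}]\label{thm:source}
If \eqref{eq:rec} holds and $sv^\gamma=1$, then $\cC_\gamma^v$, when non-empty, is robustly safe.
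\end{theorem}

\subsection{Measurement Uncertainty}

A converse should not depend on how the input is computed, so we use a definition that does not mention barriers.

\begin{definition}
A \emph{controller} is a causal map from estimates $\hat x(\cdot)$ to $U$-valued inputs $u(\cdot)$, both measurable and locally bounded. It is \emph{static} if $u(t)=k(\hat x(t))$. A \emph{$\delta$-run} is a solution of \eqref{eq:sys} from time $0$ whose input is produced from an estimate with $|\hat x(t)-x(t)|\le\delta$ throughout. The controller \emph{keeps $X$ in $Y$ at level $\delta$} if all $\delta$-runs starting in $X$ stay in $Y$. A closed set $\cC$ is \emph{$\delta$-safe} if some controller keeps $\cC$ in $\cC$ at level $\delta$.
\end{definition}

A controller may thus be discontinuous, depend on time and on $\delta$, and have unlimited memory.

\begin{example}\label{ex:main}
The running example of \cite{recursive} is:
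\[
\dot x_1=x_2,\qquad \dot x_2=-x_1-x_2+u,
\]
with $h=x_1^2+x_2^2-\frac12x_1x_2-1$. Put $w=x_2-\frac14x_1$ and $p=\frac{15}{16}x_1^2-1$, so that $h=p+w^2$ and $L_gh=2w$. Both sets $\cC_2^{\pm1}$ avoid the line $w=0$. Hence Theorem~\ref{thm:source} does not apply to any set of initial states that meets this line, however far it is from the obstacle. The box $K=[1.5,2.5]\times[0,1]$ is such a set.
\end{example}

\section{BARRIERS FROM INPUT FLOWS}

The recursion \eqref{eq:recset} asks $h$ to increase along the input field. It turns out to be enough that $h$ stay positive along that field, provided we are willing to change the barrier.

\begin{examplecont}
The least value of $h$ on the forward orbit of $g$ from $x$ is $H=p+\max\{w,0\}^2$. For $\varepsilon>0$, the $C^1$ function $\eta=H-\varepsilon e^{-w}$ satisfies $\eta<h$ and:
\[
L_g\eta=2\max\{w,0\}+\varepsilon e^{-w}>0.
\]
A large input therefore satisfies \eqref{eq:cbf} on any compact part of $\{\eta\ge0\}$, so this set is robustly safe. For $\varepsilon=0.1$ it contains $K$. As $\varepsilon\to0$ these sets exhaust $\{H>0\}$, which includes both half-planes $|x_1|>4/\sqrt{15}$.
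\end{examplecont}

\subsection{General Results}

The relevant vector fields are:
\[
\cF=\{f+gu:u\in U\}\cup\{gv:v\in U_\infty\}.
\]
For a locally Lipschitz field $F$, let $\cI(F)$ be the set of points whose maximal forward orbit under $F$ lies in $\cS$, and let:
\[
\cO(F)=\inte\cI(F).
\]
By continuous dependence, $\cI(F)$ is closed. It is forward invariant under $F$, and so is $\cO(F)$, because the flow maps are open.

\begin{definition}\label{def:barrier}
A $C^1$ function $\eta$ is an \emph{$F$-barrier} if $L_F\eta>0$ at every point where $\eta=0$, and at every point where $\eta>0$ and $\nabla\eta\ne0$.
\end{definition}

This adapts the Lyapunov functions of \cite{bs}. Such barriers also tolerate model error. A \emph{margin} is a smooth function $\sigma:\R^n\to\R_{>0}$, and the associated perturbed system is:
\begin{equation}
\dot x=f(x)+g(x)u+\sigma(x)(1+|u|)d,\qquad |d|\le1, \label{eq:pert}
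\end{equation}
where the signal $d$ is measurable and unknown. It covers errors of size $\sigma$ in both $f$ and $g$. Runs and $\delta$-safety for \eqref{eq:pert} are defined as before, with all signals $d$ allowed.

\begin{lemma}\label{lem:barrier}
Let $F\in\cF$, let $\eta$ be an $F$-barrier, and let $\cC=\{\eta\ge0\}$.
\begin{enumerate}
\item[(i)] For every $\alpha$, the set $\cC$ is robustly safe, with strict inequality in \eqref{eq:cbf}.
\item[(ii)] There is a margin $\sigma$ such that, for every $\delta$, a smooth static controller keeps $\cC$ in $\cC$ at level $\delta$ for \eqref{eq:pert}, and hence for \eqref{eq:sys}.
\end{enumerate}
\end{lemma}

To fill $\cO(F)$ with such sets, we require that orbits do not return after long excursions.

\begin{definition}
A field $F$ is \emph{dispersive} if for every compact $B$ there are $T>0$ and a compact $B'$ such that every orbit segment of $F$ in $\cI(F)$ with both endpoints in $B$ has duration at most $T$ and lies in $B'$.
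\end{definition}

\begin{assumption}\label{ass:disp}
The map $g$ is $C^\ell$ for some $1\le\ell\le\infty$, and $gv$ is dispersive for every $v\in U_\infty$.
\end{assumption}

\begin{lemma}\label{lem:criteria}
A locally Lipschitz field $F$ is dispersive in each of these cases:
\begin{enumerate}
\item[(i)] $F$ is complete, and $L_FW\ge c>0$ on $\cS$ for some $C^1$ function $W$;
\item[(ii)] $h$ is strongly convex, $L_Fh$ is $C^1$, and $L_F^2h\ge c>0$ on $\cS$;
\item[(iii)] $x=(y,z)$, with $y$ possibly absent, and $F=(0,G(y))$ with $G$ nowhere zero.
\end{enumerate}
\end{lemma}

Case (i) covers \eqref{eq:rec} with complete $g$, and case (ii) covers the convex classes in \cite{recursive}. Case (iii) places no condition on $\cS$. It covers constant input matrices of full column rank, as well as mechanical systems with independent actuators.

\begin{lemma}\label{lem:construct}
If $F$ is dispersive and $C^\ell$, with $1\le\ell\le\infty$, there is a $C^\ell$ function $\eta_F:\R^n\to\R_{\ge0}$ with:
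\begin{equation}
\{\eta_F>0\}=\cO(F),\qquad L_F\eta_F>0\ \text{ on }\cO(F). \label{eq:eta}
\end{equation}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:disp}, the following are equivalent for a non-empty compact set $K$.
\begin{enumerate}
\item[(a)] $K$ has a neighbourhood $N$ such that, for every $\delta>0$, either $N$ lies in a $\delta$-safe subset of $\cS$, or a static controller keeps $N$ in $\cS$ at level $\delta$.
\item[(b)] $K\subseteq\cO(F)$ for some $F\in\cF$.
\item[(c)] Some closed set $\cC\subseteq\cS$ with $K\subseteq\inte\cC$ is $\delta$-safe for every $\delta>0$.
\end{enumerate}
If $F=f+gu$, we may take $\cC=\cI(F)$ with the constant input $u$. If $F=gv$, we may take $\cC=\{\eta_F\ge\varepsilon\}$ for any $0<\varepsilon<\min_K\eta_F$. This last set is robustly safe, with the single barrier $\eta_F-\varepsilon$, for every drift $f$ and every $\alpha$. The implication (a)$\Rightarrow$(b) holds without Assumption~\ref{ass:disp}.
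\end{theorem}

Under Assumption~\ref{ass:disp}, the states interior to a safe subset that is $\delta$-safe for all $\delta$ are therefore exactly those of $\bigcup_{F\in\cF}\cO(F)$. Nothing is gained by redesigning the invariant set for each $\delta$, by giving its controller memory, or by varying the input direction with the estimate. If $U$ is bounded, only constant inputs remain.

Example~\ref{ex:rotation} shows that dispersiveness cannot simply be dropped. It becomes unnecessary once some model error is admitted. A \emph{$\sigma$-solution} of $F$ is an absolutely continuous curve with $|\dot x-F(x)|\le\sigma(x)$ almost everywhere.

\begin{theorem}\label{thm:general}
For every system \eqref{eq:sys} and every non-empty compact $K$, the following are equivalent.
\begin{enumerate}
\item[(a)] There are a neighbourhood $N$ of $K$ and a margin $\sigma$ such that, for every $\delta>0$, $N$ lies in a subset of $\cS$ that is $\delta$-safe for \eqref{eq:pert}.
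\item[(b)] There are a neighbourhood $N$ of $K$, a margin $\sigma$ and $F\in\cF$ such that all $\sigma$-solutions of $F$ from $N$ stay in $\cS$.
\item[(c)] There are $F\in\cF$ and a smooth $F$-barrier $\eta$ with $K\subseteq\{\eta>0\}$ and $\{\eta\ge0\}\subseteq\cS$.
\end{enumerate}
\end{theorem}

These theorems do not cover dynamic controllers that keep $N$ in $\cS$ without making a closed set invariant. For a guarantee that holds for every drift, as Theorem~\ref{thm:source} does, such controllers give no advantage in the following single input setting.

\begin{theorem}\label{thm:causal}
Let $m=1$, $U=\R$ and $n\ge2$, and let $g$ be complete. Let $N$ be an open set contained in neither $\cI(g)$ nor $\cI(-g)$. Then there are a smooth, compactly supported function $\rho$ and a $\delta>0$ such that, for the drift $f=\rho g$, no controller keeps $N$ in $\cS$ at level $\delta$.
\end{theorem}

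\subsection{Comparison with Recursive CBFs}

\begin{corollary}\label{cor:recursive}
Let $m=1$ and $U=\R$, let $g$ be $C^1$ and complete, and let \eqref{eq:rec} hold. Then Assumption~\ref{ass:disp} holds, and for $v\in\{-1,1\}$:
\begin{enumerate}
\item[(i)] if $sv^\gamma=1$, then $\cC_\gamma^v\subseteq\cI(gv)$;
\item[(ii)] if $sv^\gamma=-1$, then $\cI(gv)=\emptyset$.
\end{enumerate}
If $\gamma$ is even and $s=-1$, a state lies in a $\delta$-safe subset of $\cS$ for every $\delta$ if and only if a constant input keeps its trajectory in $\cS$.
\end{corollary}

Thus one barrier covers any compact subset of the interior of $\cC_\gamma^v$, and Example~\ref{ex:main} shows that it can cover much more. In the sign case omitted from Theorem~\ref{thm:source}, no other construction can do better than a constant input.

\begin{remark}
If $g$ is incomplete or only locally Lipschitz, Theorem~\ref{thm:general} still gives a single barrier. Suppose \eqref{eq:rec} holds with $sv^\gamma=1$, and let $N$ be the open set where all inequalities in \eqref{eq:recset} are strict. Choose a margin with $\sigma|\nabla L_{gv}^kh|\le\varepsilon_{k+1}/2$ for $0\le k<\gamma$. Each $L_{gv}^kh$ then increases along $\sigma$-solutions of $gv$ in $N$, so these solutions cannot leave $N$. Hence (b) holds for every compact $K\subseteq N$.
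\end{remark}

\subsection{Forward Completeness}\label{sct:complete}

Pushing along an input direction may send the state to infinity in finite time. Suppose that $U=\R^m$, $n\ge2$, and $gv$ is constant and non-zero for some unit vector $v$. After a linear change of coordinates, $x=(y,z)\in\R^{n-1}\times\R$, $gv=(0,1)$ and $f=(f_y,f_z)$. We measure the height of the unsafe set by:
\[
\psi(r)=\sup\big(\{0\}\cup\{z:(y,z)\notin\cS,\ |y|\le r\}\big).
\]

\begin{theorem}\label{thm:complete}
In this setting, suppose that $|f_y|\le L(1+|y|+|z|)$ for a constant $L$, that $\psi$ is finite, and that:
\begin{equation}
\int_0^\infty\frac{dr}{1+r+\psi(r)}=\infty. \label{eq:osgood}
\end{equation}
Then a smooth $\eta_{gv}$ satisfying \eqref{eq:eta} can be chosen with the following property. For all $\varepsilon\in(0,1)$ and $\delta>0$, some smooth static controller keeps $\cC=\{\eta_{gv}\ge\varepsilon\}$ in $\cC$ at level $\delta$, and its $\delta$-runs from $\cC$ are bounded on bounded time intervals.
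\end{theorem}

\begin{remark}
Condition \eqref{eq:osgood} cannot be weakened in general. Let $\psi\ge0$ be continuous and non-decreasing, with a finite integral in \eqref{eq:osgood}. Take $\dot y=1+y+z$, $\dot z=u$ and $\cS=\{z\ge\psi(|y|)\}\subseteq\R^2$. A solution in $\cS$ with $y(0)\ge0$ has $\dot y\ge1+y+\psi(y)$, so no input keeps it in $\cS$ for all time. For $h=z-y^2$ this happens even though \eqref{eq:rec} holds with $\gamma=1$.
\end{remark}

\subsection{Polynomial and Convex CBFs}

In this section $U=\R^m$, $n\ge2$, and $b=gv$ is constant and non-zero for some unit vector $v$. By Lemmas~\ref{lem:barrier}--\ref{lem:construct}, each of $\cO(b)$ and $\cO(-b)$ is exhausted by robustly safe sets.

\begin{corollary}\label{cor:poly}
Let $h$ be a non-constant polynomial, and let $\gamma\ge0$ be the largest integer with $L_b^\gamma h\not\equiv0$. Then $\cO(b)\ne\emptyset$ if and only if $L_b^\gamma h$ is positive at some point. If this is so and $\gamma=\deg h$, then $\psi$ is finite and \eqref{eq:osgood} holds.
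\end{corollary}

\begin{corollary}\label{cor:convex}
If $h$ is strongly convex, then $\{h>0\}\subseteq\cO(b)\cup\cO(-b)$, $\psi$ is finite, and \eqref{eq:osgood} holds.
\end{corollary}

For polynomials, a sign at one point thus replaces the uniform bound \eqref{eq:rec}. For strongly convex $h$, every state with $h>0$ lies in a robustly safe set, including the states where $L_gh=0$.

\section{EXAMPLES}

In all the examples $U=\R^m$.

\begin{example}
Let $g=(0,1)$ and $h=1+x_1x_2$. Then $L_gh=x_1$ changes sign on $\cS$ and all higher derivatives vanish, so \eqref{eq:rec} fails for every $\gamma$. Nevertheless $\cO(\pm g)=\{h>0,\ \pm x_1>0\}$, and Theorem~\ref{thm:main} protects every compact subset of either region, for every drift.
\end{example}

\begin{example}
Let $m=n$, let $g$ be the identity, and let $\cS$ be the complement of a non-empty open set of obstacles. Then $K\subseteq\cO(gv)$ exactly when the tube $\{x+\lambda v:x\in K,\ \lambda\ge0\}$ has positive distance from the obstacles. No smoothness or convexity of the obstacles is needed.
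\end{example}

\begin{example}
Let $\dot x_1=1$, $\dot x_2=x_2+u$ and $h=1+x_1^2-x_2^2$. This is a CBF for $\alpha(r)=2r$, and $L_g^2h=-2$. Under a constant input, $x_2+u$ is zero or grows exponentially, so $\cI(f+gu)$ lies in a line. By Corollary~\ref{cor:recursive} and Theorem~\ref{thm:main}, no subset of $\cS$ with non-empty interior is $\delta$-safe for all $\delta$.
\end{example}

\begin{example}\label{ex:rotation}
Let $f(x)=x$ and $g(x)=(-x_2,x_1)$, and let $\cS$ be the closed unit disc. Then $\cO(g)$ is the open disc, while $|x(t)|=e^t|x(0)|$ for every input. So (b) does not imply (a) in Theorem~\ref{thm:main} if dispersiveness is omitted.
\end{example}

\section{CONCLUSION}

We characterized the compact sets that are interior to a safe subset which can be kept invariant at every level of state uncertainty. The characterization holds for exact models with $C^1$ dispersive input fields, and for all locally Lipschitz systems when some model error must be tolerated. In both cases a constant input or a single barrier suffices. The barrier is built from a flow and need not have a closed form. We have not determined the largest safe sets at one fixed level of uncertainty, nor an exact criterion for non-dispersive input fields without model error.

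\section*{APPENDIX}

\subsection{Supporting Lemmas}

We use Nagumo's theorem in the following form \cite{aubin}. Let $F$ be locally Lipschitz, $\cC$ closed and $D$ open. Suppose that for every $x\in\cC\cap D$ there are $x_j\in\cC$ and $t_j\downarrow0$ with $(x_j-x)/t_j\to F(x)$. Then every solution of $F$ that starts in $\cC$ and stays in $D$ remains in $\cC$.

In the next two lemmas, $\sigma$ is either a margin or identically zero. In the second case \eqref{eq:pert} is \eqref{eq:sys}.

\begin{lemma}\label{lem:constant}
If $\cC$ is $\delta$-safe for \eqref{eq:pert}, there is $\bar u\in U$ such that every solution of \eqref{eq:pert} with the constant input $\bar u$ that starts in $\cC$ and stays in $D_\delta$ remains in $\cC$.
\end{lemma}

\begin{proof}
Let $u(\cdot)$ be the response of the controller to $\hat x\equiv0$. By local boundedness, there are $t_j\downarrow0$ with:
\[
\frac1{t_j}\int_0^{t_j}\big(u(t),|u(t)|\big)\,dt\to(\bar u,M).
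\]
Here $\bar u\in U$, since $U$ is closed and convex, and $M\ge|\bar u|$.

Fix a vector $d$ with $|d|\le1$ and a point $x\in\cC\cap D_\delta$. Consider the solution from $x$ with input $u(\cdot)$ and constant disturbance $d(1+|\bar u|)/(1+M)$. For a short time it is a $\delta$-run, so it stays in $\cC$. Moreover:
\[
\frac{x(t_j)-x}{t_j}\to f(x)+g(x)\bar u+\sigma(x)(1+|\bar u|)d.
\]
Nagumo's theorem gives the claim for constant disturbances, and hence for piecewise constant ones.

On a compact time interval, any admissible disturbance is an $L^1$ limit of admissible piecewise constant ones. By Gr\"onwall's inequality the corresponding solutions converge uniformly. They eventually lie in the open set $D_\delta$, and so in $\cC$. Since $\cC$ is closed, their limit lies in $\cC$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $N\subseteq\R^n$. Suppose that for each integer $j\ge1$ there is $u_j\in U$ such that every solution of \eqref{eq:pert} with the constant input $u_j$ that starts in $N$ and stays in $D_j$ remains in $\cS$. Then, for some $F\in\cF$, all $(\sigma/2)$-solutions of $F$ from $N$ stay in $\cS$. In particular, $N\subseteq\cI(F)$.
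\end{lemma}

\begin{proof}
Let $F_j=(f+gu_j)/(1+|u_j|)$. Rescaling time shows that every $\sigma$-solution of $F_j$ that starts in $N$ and stays in $D_j$ remains in $\cS$.

Along a subsequence, either $u_j\to u\in U$, or $|u_j|\to\infty$ and $u_j/|u_j|\to v$. In the second case $v\in U_\infty$. Indeed, for $u'\in U$ and $\lambda\ge0$, the points $u'+\lambda(u_j-u')/|u_j|$ eventually lie in $U$ and converge to $u'+\lambda v$. In both cases $F_j\to cF$ uniformly on compact sets, for some $F\in\cF$ and $c\in(0,1]$.

Take a $(\sigma/2)$-solution of $F$ from $N$ on a compact interval. Slowing it by the factor $c$ gives a $(\sigma/2)$-solution $x(\cdot)$ of $cF$ with the same image. If $\sigma$ is a margin, then for large $j$ this image lies in $D_j$, and $|F_j-cF|\le\sigma/2$ on it. So $x(\cdot)$ is a $\sigma$-solution of $F_j$ and stays in $\cS$. If $\sigma\equiv0$, the solutions of $F_j$ from $x(0)$ converge uniformly to $x(\cdot)$. They eventually lie in $D_j$, hence in the closed set $\cS$, and so does their limit.
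\end{proof}

The next lemma is a variant of the converse theorem of \cite{mg}; see also \cite{bs}. We prove it because Definition~\ref{def:barrier} also constrains $\eta$ away from its zero set. Mollification with a variable radius is used in the same way in \cite{mg}.

\begin{lemma}\label{lem:smooth}
Let $F$ be locally Lipschitz, $\sigma$ a margin, and $N$ a neighbourhood of a compact set $K$. If all $\sigma$-solutions of $F$ from $N$ stay in $\cS$, there is a smooth $F$-barrier $\eta$ with $K\subseteq\{\eta>0\}$ and $\{\eta\ge0\}\subseteq\cS$.
\end{lemma}

\begin{proof}
Let $A$ be the set of points reached from $N$ by $\sigma$-solutions. Then $N\subseteq A\subseteq\cS$, and $\sigma$-solutions cannot leave $A$. The set $A$ is open, because the solution maps of $\dot x=F(x)+\sigma(x)d(t)$ are open for each signal $d$.

Choose a smooth field $G$ with $|G-F|\le\sigma/4$. For $|\xi|\le1$, put:
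\begin{align*}
V(x,\xi)&=G(x)+\tfrac14\sigma(x)\xi,\\
\Phi(x,\xi)&=x-r(x)V(x,\xi).
\end{align*}
We choose the smooth function $r>0$ so that, for all $x$ and $\xi$:
\begin{enumerate}
\item[(R1)] each $y$ on the segment from $\Phi(x,\xi)$ to $x$ satisfies $|F(y)-F(x)|\le\sigma(x)/8$ and $\sigma(y)\ge7\sigma(x)/8$, and lies in $N$ if $x\in K$;
\item[(R2)] $\|D_x\Phi(x,\xi)-I\|\,(|F(x)|+\sigma(x))\le\sigma(x)/8$.
\end{enumerate}
Both hold once $r+|\nabla r|$ lies below a suitable positive continuous function. This is achieved by $r=\sum_jc_j\chi_j$, where $\{\chi_j\}$ is a locally finite smooth partition of unity with compact supports and the $c_j>0$ are small enough.

Let $\omega$ be a smooth probability density supported in the unit ball, and define:
\[
\eta_0(x)=\int\mathbf 1_A(\Phi(x,\xi))\,\omega(\xi)\,d\xi.
\]
The substitution $y=\Phi(x,\xi)$ moves all dependence on $x$ into a smooth kernel, so $\eta_0$ is smooth. By (R1), $\eta_0=1$ on $K$. Since $|V(x,\xi)-F(x)|\le\sigma(x)/2$, (R1) also shows that the segment from $\Phi(x,\xi)$ to $x$, traversed with velocity $V(x,\xi)$, is a $\sigma$-solution. Hence $\eta_0(x)>0$ implies $x\in A$.

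Now let $|w-F(x)|\le\sigma(x)/2$. By (R1) and (R2), at $(x,\xi)$:
\[
|D_x\Phi\,w-F(\Phi)|\le\tfrac34\sigma(x)<\sigma(\Phi).
\]
By compactness in $\xi$, the curves $t\mapsto\Phi(x+tw,\xi)$ are $\sigma$-solutions on a common interval $[0,\tau]$. They cannot leave $A$, so $\eta_0(x+tw)\ge\eta_0(x)$ on this interval, and $\nabla\eta_0(x)w\ge0$. Minimizing over $w$ gives:
\[
L_F\eta_0\ge\tfrac12\sigma|\nabla\eta_0|.
\]
By Sard's theorem, $\eta_0$ has a regular value $c\in(0,1)$. The function $\eta=\eta_0-c$ has the required properties.
\end{proof}

\subsection{Proofs of Main Theorems}

\noindent\textbf{Proof of Lemma~\ref{lem:barrier}:}
On $\cC$ we have $L_F\eta\ge0$, with equality only where $\nabla\eta=0$ and $\eta>0$.

(i) If $F=f+gu$, the input $u$ therefore satisfies \eqref{eq:cbf} strictly on all of $\cC$. If $F=gv$, fix $u_0\in U$ and let $a=L_{f+gu_0}\eta+\alpha(\eta)$. The compact set $B\cap\cC\cap\{a\le0\}$ contains no critical point of $\eta$, since $a=\alpha(\eta)>0$ at critical points in $\cC$. So $L_F\eta$ has a positive lower bound on it. Hence $a+\lambda L_F\eta>0$ on $B\cap\cC$ for large $\lambda$, which is the strict form of \eqref{eq:cbf} for $u=u_0+\lambda v\in U$.

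(ii) If a solution leaves $\cC$, there are $t_0<t_1$ with $\eta(x(t_0))=0$ and $\eta(x(t))<0$ on $(t_0,t_1]$. To exclude this, it suffices to show that $\dot\eta>0$ almost everywhere near $t_0$. If $F=f+gu$, this holds for the constant input $u$ and any margin with $\sigma(1+|u|)|\nabla\eta|<L_F\eta$ on $\{\eta=0\}$. Such a margin exists by a partition of unity.

If $F=gv$, choose a margin such that $b_\sigma:=L_F\eta-\sigma|\nabla\eta|$ is positive on $\{\eta=0\}$. Put $a_\sigma=L_{f+gu_0}\eta-\sigma(1+|u_0|)|\nabla\eta|$. For an input $u_0+\lambda v$ with $\lambda\ge0$, solutions of \eqref{eq:pert} satisfy:
\[
\dot\eta\ge a_\sigma+\lambda b_\sigma.
\]
By compactness, there is a smooth non-decreasing $\mu\ge0$ such that $a_\sigma+\mu(R)b_\sigma>0$ on $\{\eta=0,\ |x|\le R+1\}$ for every $R\ge0$. We claim that a solution with input $u_0+\lambda(t)v$ cannot leave $\cC$ if:
\begin{equation}
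\lambda(t)\ge\mu(|x(t)|)\ \text{ when }\operatorname{dist}(x(t),\{\eta=0\})\le1. \label{eq:gain}
\end{equation}
Let $R=\max\{|x(t_0)|-1,0\}$. Near $x(t_0)$, both $b_\sigma$ and $a_\sigma+\mu(R)b_\sigma$ are positive. For $t$ near $t_0$, \eqref{eq:gain} gives $\lambda(t)\ge\mu(R)$. So $\dot\eta>0$ almost everywhere near $t_0$, which proves the claim. Finally, the smooth controller:
\[
k(\hat x)=u_0+\mu\big(\delta+\sqrt{1+|\hat x|^2}\big)v
\]
satisfies \eqref{eq:gain} along every $\delta$-run. \hfill\qedsymbol

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:criteria}:}
Consider an orbit segment in $\cI(F)\subseteq\cS$ with endpoints in $B$. In case (i), its duration is at most $T=1+2\max_B|W|/c$, and it lies in the compact image of $[0,T]\times B$ under the flow. In case (ii), $W=L_Fh$ bounds the duration in the same way. Also, $h$ is a convex function of time along the segment, so the segment lies in the compact set $\{h\le\max_Bh\}$. In case (iii), the segment is straight and lies in the convex hull of $B$. Its speed is at least $\min_B|F|>0$, which bounds its duration. \hfill\qedsymbol

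\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:construct}:}
Write $\cO=\cO(F)$ and $\varphi=\varphi^F$. For a smooth $\chi\ge0$ with compact support in $\cO$, define:
\[
\eta_\chi(x)=\int_0^\infty\chi(\varphi_{-t}(x))\,dt,
\]
where the integrand is zero once the backward solution has ceased to exist. Since $\cO$ is forward invariant, $\eta_\chi=0$ outside $\cO$.

We show that $\eta_\chi$ is finite and $C^\ell$. Let $B$ be any closed ball containing the support of $\chi$, and take $T$ and $B'$ from dispersiveness. Let $\kappa\ge0$ be smooth and compactly supported, with $\kappa=1$ on $B'$. The field $\kappa F$ has a complete $C^\ell$ flow $\tilde\varphi$. Fix $x\in B$ and $t\ge0$.

If $\chi(\varphi_{-t}(x))>0$, the orbit segment from $\varphi_{-t}(x)$ to $x$ lies in $\cO$ and has its endpoints in $B$. So $t\le T$ and the segment lies in $B'$, which gives $\tilde\varphi_{-t}(x)=\varphi_{-t}(x)$. Conversely, suppose $\chi(\tilde\varphi_{-t}(x))>0$. The segment of $\kappa F$ from $\tilde\varphi_{-t}(x)$ to $x$ is a reparametrized segment of $F$ that starts in $\cO$ and has its endpoints in $B$. It lies in $B'$, where $\kappa=1$, and again $\tilde\varphi_{-t}(x)=\varphi_{-t}(x)$. Therefore:
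\[
\eta_\chi(x)=\int_0^T\chi(\tilde\varphi_{-t}(x))\,dt,\qquad x\in B.
\]
As $B$ can be arbitrarily large, $\eta_\chi$ is $C^\ell$ on $\R^n$. Differentiating $\eta_\chi(\varphi_\tau(x))=\eta_\chi(x)+\int_0^\tau\chi(\varphi_t(x))\,dt$ at $\tau=0$ gives $L_F\eta_\chi=\chi$. Also, $\eta_\chi(x)>0$ whenever $\chi(x)>0$.

Choose such functions $\chi_1,\chi_2,\dots$ so that the sets $\{\chi_j>0\}$ cover $\cO$. Choose $c_j>0$ so that all derivatives of $c_j\eta_{\chi_j}$ of order at most $\min\{j,\ell\}$ are bounded by $2^{-j}$ on $D_j$. Then $\eta_F=\sum_jc_j\eta_{\chi_j}$ is $C^\ell$ and $L_F\eta_F=\sum_jc_j\chi_j$, and \eqref{eq:eta} follows. \hfill\qedsymbol

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:}
Assume (a). We check the hypothesis of Lemma~\ref{lem:limit} with $\sigma\equiv0$. If $N$ lies in a $j$-safe subset of $\cS$, Lemma~\ref{lem:constant} provides $u_j$. If a static controller $k$ keeps $N$ in $\cS$ at level $j$, take $u_j=k(0)$: a solution with this input that stays in $D_j$ is a $j$-run with $\hat x\equiv0$. Hence $N\subseteq\cI(F)$ for some $F\in\cF$, and (b) follows because $N$ is open. Assumption~\ref{ass:disp} was not used.

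Assume (b). If $F=f+gu$, the closed set $\cI(F)$ is invariant under the constant input $u$, which gives (c). If $F=gv$, then by Lemma~\ref{lem:construct}, $\eta_F-\varepsilon$ is an $F$-barrier for every $\varepsilon>0$, and $\{\eta_F\ge\varepsilon\}\subseteq\cO(F)\subseteq\cS$. For $\varepsilon<\min_K\eta_F$, this set contains $K$ in its interior. Since $\eta_F$ does not depend on $f$, Lemma~\ref{lem:barrier} gives (c) and robust safety for every $f$ and $\alpha$.

Finally, (c) implies (a) with $N=\inte\cC$. \hfill\qedsymbol

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:general}:}
Lemmas~\ref{lem:constant} and~\ref{lem:limit} show that (a) implies (b), with the margin $\sigma/2$. Lemma~\ref{lem:smooth} shows that (b) implies (c). Lemma~\ref{lem:barrier}(ii) shows that (c) implies (a), with $N=\{\eta>0\}$. \hfill\qedsymbol

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:causal}:}
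The sets $N\setminus\cI(\pm g)$ are open and non-empty. An orbit has measure zero because $n\ge2$, so we can choose $x_\pm\in N\setminus\cI(\pm g)$ on different orbits of $g$. Choose $\tau_\pm\ge0$ with $\varphi^g_{\pm\tau_\pm}(x_\pm)\notin\cS$. The compact sets:
\[
\Gamma_\pm=\{\varphi^g_\theta(x_\pm):-\tau_-\le\theta\le\tau_+\}
\]
are disjoint. Take a smooth, compactly supported $\rho$ with $\rho=\pm1$ on $\Gamma_\pm$, and take $\delta$ with $\Gamma_+\cup\Gamma_-\subseteq D_\delta$.

Given a controller, let $u(\cdot)$ be its response to $\hat x\equiv0$, and put $\theta_\pm(t)=\pm t+\int_0^tu$. Since $\theta_+-\theta_-=2t$, there is a first time $t^*$ at which $\theta_+=\tau_+$ or $\theta_-=-\tau_-$. On $[0,t^*]$ we have $-\tau_-\le\theta_-\le\theta_+\le\tau_+$. The curves $\varphi^g_{\theta_\pm(t)}(x_\pm)$ therefore stay in $\Gamma_\pm$ and solve $\dot x=(\pm1+u)g=f+gu$. Both are $\delta$-runs from $N$, and one of them is outside $\cS$ at time $t^*$. \hfill\qedsymbol

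\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:recursive}:}
Lemma~\ref{lem:criteria}(i) applies to $gv$ with $W=svL_g^{\gamma-1}h$. Note that $L_{gv}^\gamma h=v^\gamma L_g^\gamma h$. If $sv^\gamma=1$, each $L_{gv}^kh$ with $0\le k<\gamma$ has a positive derivative along $gv$ at every point of $\cC^v_\gamma$. Orbits of $gv$ cannot leave this closed set, which proves (i). If $sv^\gamma=-1$, then along a forward orbit of $gv$ in $\cS$ the $\gamma$-th derivative of $h$ would be at most $-\varepsilon_\gamma$ for all $t\ge0$. This would force $h\to-\infty$, which proves (ii).

If $\gamma$ is even and $s=-1$, both sets $\cI(\pm g)$ are empty. Suppose $x$ lies in a $\delta$-safe subset of $\cS$ for every $\delta$. Lemmas~\ref{lem:constant} and~\ref{lem:limit} with $N=\{x\}$ then give $x\in\cI(f+gu)$ for some $u$. Conversely, $\cI(f+gu)$ is $\delta$-safe for every $\delta$. \hfill\qedsymbol

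\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:complete}:}
The controller will push $z$ up near the boundary of $\cC$ and pull it down far above the boundary.

For $a\ge0$, convolving $y\mapsto\psi(|y|+a+1)$ with a smooth probability density supported in the unit ball gives a smooth $\Psi_a$ with:
\[
\psi(|y|+a)\le\Psi_a(y)\le\psi(|y|+a+2).
\]
Let $\theta$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The open set $\{z>\Psi_0(y)\}$ lies in $\cO(gv)$. Adding $\theta(z-\Psi_0(y))$ to the smooth function from Lemma~\ref{lem:construct} therefore preserves \eqref{eq:eta}. Let $\eta_{gv}$ be this sum. Since $\varepsilon<1$, we have $z\le\psi(|y|+2)+1$ on $\{\eta_{gv}=\varepsilon\}$.

Take $\mu$ from the proof of Lemma~\ref{lem:barrier}, for the barrier $\eta_{gv}-\varepsilon$ and $u_0=0$. Choose a smooth $\Lambda$ with $\Lambda(\hat x)\ge\mu(|x|)+|f_z(x)|$ whenever $|x-\hat x|\le\delta$. Put $\Theta=\Psi_{\delta+3}+\delta+2$ and:
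\[
k(\hat x)=\Lambda(\hat x)\big(1-2\theta(\hat z-\Theta(\hat y))\big)v.
\]
Consider a $\delta$-run from $\cC$, and let $Z(r)=\psi(r+2\delta+5)+2\delta+3$.

\noindent\textbf{Case 1:} $z\le\psi(|y|+3)+2$. Then $\hat z\le\psi(|\hat y|+\delta+3)+\delta+2\le\Theta(\hat y)$, so $k=\Lambda v$ and $\dot z\ge0$. This case includes all states within distance $1$ of $\{\eta_{gv}=\varepsilon\}$. Hence \eqref{eq:gain} holds, and the run stays in $\cC$. It also includes all states with $z\le0$.

\noindent\textbf{Case 2:} $z\ge Z(|y|)$. Then $\hat z\ge\psi(|\hat y|+\delta+5)+\delta+3\ge\Theta(\hat y)+1$, so $k=-\Lambda v$ and $\dot z\le0$.

Let $Y(t)=\max_{[0,t]}|y|$. Since $Z$ is non-decreasing, the two cases give:
\[
\min\{z(0),0\}\le z(t)\le\max\{z(0),Z(Y(t))\}.
\]
Put $q(r)=1+|z(0)|+r+Z(r)$. The growth bound on $f_y$ gives:
\[
Y(t)\le P(t):=|y(0)|+L\int_0^tq(Y(\tau))\,d\tau.
\]
As $q$ is non-decreasing, $\dot P\le Lq(P)$ almost everywhere. As in Osgood's classical argument, it follows that:
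\[
\int_{P(0)}^{P(t)}\frac{dr}{q(r)}\le Lt.
\]
With $r'=r+2\delta+5$, the value $q(r)$ is at most a constant multiple of $1+r'+\psi(r')$. So $\int^\infty dr/q(r)=\infty$ by \eqref{eq:osgood}. Hence $P$ is bounded on bounded intervals, and so are $y$ and $z$. \hfill\qedsymbol

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:poly}:}
We have $h(x+\lambda b)=\sum_{k=0}^\gamma L_b^kh(x)\lambda^k/k!$. If $L_b^\gamma h(x)>0$, there is $\lambda_0$ such that $h(x'+\lambda b)>0$ for all $x'$ near $x$ and all $\lambda\ge\lambda_0$. Thus $x+\lambda_0b\in\cO(b)$. Conversely, if the open set $\cO(b)$ is non-empty, it contains a point $x$ with $L_b^\gamma h(x)\ne0$. This value is positive, since $h(x+\lambda b)\ge0$ for all $\lambda\ge0$.

If also $\gamma=\deg h$, then $h=cz^\gamma+\sum_{k<\gamma}a_k(y)z^k$ with $c>0$ and $\deg a_k\le\gamma-k$. For a large constant $M$, the leading term dominates whenever $z\ge M(1+|y|)$. So $\psi(r)\le M(1+r)$, and \eqref{eq:osgood} holds. \hfill\qedsymbol

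\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:convex}:}
The set $\{h\le0\}$ is compact, so $\psi$ is bounded and \eqref{eq:osgood} holds. Let $h(x)>0$. By convexity, $h$ is non-decreasing on one of the two rays $\{x\pm\lambda b:\lambda\ge0\}$. That ray is closed and disjoint from $\{h\le0\}$, so all its sufficiently small translates also avoid this compact set. Hence $x\in\cO(b)\cup\cO(-b)$. \hfill\qedsymbol

\end{document}
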